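# Soft-to-Hard Rates for Ordered Transport: Exponents That Vanish Exponentially with Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A penalty is a good substitute for a constraint only if a moderate penalty gives nearly the constrained answer. Luo and Yang proved that soft ordered transport converges to hard ordered transport as the penalty $\lambda$ grows, without a rate for the value. We study this rate for the coordinatewise order on $\mathbb R^d$, the cost $|x-y|^p$ with $p>1$, and $s$-Hölder densities. We construct ordered pairs whose gap is at least of order $\lambda^{-\gamma}$, where
$$1/\gamma=\Big(p+\frac1{1+s}\Big)\Big(1+\frac1s\Big)^{d-1}-1 .$$
For $s\le1$ we prove a matching upper bound in the plane, and a uniform polynomial rate with exponent $(s/27)^d/(2p+1)$ in every dimension. The optimal exponent is therefore $2^{-\Theta(d)}$. The same is true of the stability and minimax estimation exponents of the hard value. For Lipschitz densities, estimating that value to accuracy $\varepsilon$ takes at least of order $\varepsilon^{-2^d}$ samples.

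**Keywords:** optimal transport, stochastic order, penalization, error bounds, minimax lower bounds.

## 1. Introduction

Many models prescribe a direction of change. A disease only progresses, or a treatment only helps. Ordered transport expresses such knowledge by allowing mass to move from $x$ to $y$ only when $x\preceq y$. The exact constraint is fragile, since the empirical measures of an ordered pair need not be ordered. Luo and Yang (2026) therefore base their conditional random ordered transport spaces on a soft problem that charges $\lambda$ for violations. They justify it by proving that the soft value $S_\lambda$ increases to the hard value $H$.

That theorem concerns one pair of laws at a time and does not say how large $\lambda$ must be. Experience with Wasserstein distances suggests that, for regular densities, the exponent of convergence should be at worst of order $1/d$. The actual loss is much greater.

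> *Each coordinate of an order constraint can turn a small relaxation into a much larger one. These amplifications compose, so the soft-to-hard exponent is exponentially small in the dimension.*

**The rates at a glance.** Let $\mathrm{Gap}(\lambda)$ be the supremum of $H-S_\lambda$ over a large ball of ordered $s$-Hölder pairs. Put
$$\theta=(1+1/s)^{d-1},\qquad q=p+\frac1{1+s},\qquad \gamma=\frac1{q\theta-1},\qquad \gamma_*=\frac{(s/27)^d}{2p+1}.$$
For $s\le1$ we prove
$$\boxed{\;C^{-1}\lambda^{-\gamma}\le \mathrm{Gap}(\lambda)\le C\lambda^{-\gamma_*},\qquad\text{and}\quad \mathrm{Gap}(\lambda)\asymp\lambda^{-\gamma}\ \text{ if } d=2.\;}$$
The lower bound holds for all $s>0$. For the quadratic cost and Lipschitz densities, $\gamma$ is $1/4$ in dimension two, $1/9$ in dimension three, and $1/1279$ in dimension ten.

**Guiding example.** Take $d=3$ and $s=1$. Reweight a symmetric product law by a factor that is, up to constants,
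$$1+a\,\operatorname{sgn}(x_1)\,\varphi(x_2/a)+a^2\operatorname{sgn}(x_2)\big(1+\varphi(x_3/a^2)\big),$$
where $\varphi$ oscillates between $-1$ and $1$. Then translate it along the first axis. The third marginal is unchanged, so an ordered coupling cannot move $x_3$. On the slices where $\varphi(x_3/a^2)=-1$ it cannot move $x_2$ either. It must then absorb the first oscillation by moving $x_1$, at a cost of order $a$. Now allow a violation of size $a^4$ in $x_3$. This averages the fast oscillation, which releases a drift of size $a^2$ in $x_2$, which averages the slow oscillation. The extra cost disappears.

**How to read the paper.** Table 1 lists the parts of the argument. Section 3 contains the whole lower bound and does not depend on the later sections. The longest proof is in Appendix A.

*Table 1: Map of the results.*

| Block | Main object | Main result | What it expresses |
|---|---|---|---|
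| Amplification | cascade of oscillations | Proposition 3 | a perturbation $a^\theta$ changes $H$ by $a$ |
| Slow convergence | cascade with a thin barrier | Theorem 4 | no exponent above $\gamma$ is possible |
| The plane | grid potentials | Theorem 8 | $\gamma$ is optimal for $d=2$ |
| All dimensions | flattened plans | Theorem 9 | the loss is no worse than exponential |

**Contribution.** The first contribution is the lower bound, which limits every quantitative form of the soft-to-hard theorem. The second is a pair of converses, which determine the planar rate and the type of dependence on dimension. The third is the resulting bounds for violation, stability and estimation. For $d\ge3$ our upper and lower exponents do not coincide.

## 2. Background and Positioning

The direct predecessor is the soft-to-hard convergence theorem of Luo and Yang (2026). Besides convergence of values, it bounds the violation of a soft minimizer by $H/\lambda$. That paper also asks how sample complexity depends on dimension and on the order. We know of no earlier upper or lower rate for $H-S_\lambda$ over Hölder classes.

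The hard problem has a longer history. Jimenez and Santambrogio (2012) prove existence of optimal maps under convex displacement constraints. They note that on the line the constraint does not change the optimizer, so our gap vanishes when $d=1$. Nutz and Wang (2022) develop the scalar theory for supermodular costs and point to the multivariate case as open. Kell and Suhr (2020) show that dual solutions may fail to exist under Lorentzian constraints. Müller and Wiesel (2026) use transport to measure the size of an order violation, rather than its effect on a constrained cost. For the martingale constraint, instability and continuity in higher dimensions are studied by Brückerhoff and Juillet (2022) and by Mattesini and Wiesel (2026).

Three earlier ideas inform our proofs. The repeated squaring in the guiding example resembles the nested semidefinite example of Sturm (2000), whose error bound loses a square root at each step of facial reduction. Our problem is a linear program, and the square root comes from the Lipschitz bound on the densities. Penalizing motion in selected coordinates to obtain transport along fibers goes back to Carlier, Galichon and Santambrogio (2010). Our general upper bound can be read as a quantitative relative of the decomposition of cone-constrained plans along faces by Bianchini and Daneri (2018). None of these results is used below.

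**Assumption 1 (Standing setting).** Let $d\ge2$, $p>1$, $s>0$ and $\Omega=[0,1]^d$. The order $\preceq$ is coordinatewise, and $c(x,y)=|x-y|^p$.

In this setting the violation function of Luo and Yang is $\eta(x,y)=|(x-y)_+|$. With $\Pi$ the set of couplings and $\Pi_\preceq$ the set of couplings carried by $\{x\preceq y\}$, define
$$H(\mu,\nu)=\min_{\pi\in\Pi_\preceq(\mu,\nu)}\int c\,d\pi,\qquad S_\lambda(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int(c+\lambda\eta^p)\,d\pi .$$
A pair $(\mu,\nu)$ is *ordered* if $\Pi_\preceq(\mu,\nu)\ne\varnothing$. Let $\mathcal H$ be the class of ordered pairs whose densities vanish outside $\Omega$ and have Hölder norm at most $M$ in $C^s(\mathbb R^d)$. Here $s=1$ means Lipschitz. Set
$$\mathrm{Gap}(\lambda)=\sup_{\mathcal H}\,(H-S_\lambda).$$
Constants depend only on $d,p,s,M$, and "increasing" is meant in the weak sense.

We use the following known facts.

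- **(F1)** For a closed partial order on a Polish space, an ordered coupling of $\mu$ and $\nu$ exists if and only if $\int v\,d\mu\le\int v\,d\nu$ for all bounded measurable increasing $v$ (Strassen, 1965; Kamae, Krengel and O'Brien, 1977).
- **(F2)** For a nonnegative lower semicontinuous cost, the transport value is the supremum of $\langle\phi,\psi\rangle:=\int\psi\,d\nu-\int\phi\,d\mu$ over bounded continuous $\phi,\psi$ such that $\psi(y)-\phi(x)$ is at most the cost (Villani, 2009, Theorem 5.10).
- **(F3)** $S_\lambda\uparrow H$ as $\lambda\to\infty$ (Luo and Yang, 2026).

## 3. Slow Convergence

We first build two ordered pairs that are extremely close but have different hard values. We then arrange that the soft problem can pass cheaply from one to the other. The constructions live in a fixed cube. Mapping it homothetically onto $\Omega$ multiplies $H$ and $S_\lambda$ by the same constant.

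Fix an even smooth probability density $\kappa$ on $\mathbb R$, supported in $\{1\le|t|\le2\}$ and equal to a positive constant on $I=[5/4,7/4]$. Fix a smooth $1$-periodic $\varphi:\mathbb R\to[-1,1]$ with mean zero that vanishes near the integers and equals $-1$ on some interval. For integers $N\ge1$ put $\varphi^N(t)=\varphi(4Nt)1_I(t)$.

The function $\Xi(t)=-\int_{-\infty}^t\operatorname{sgn}(r)\kappa(r)\,dr$ is nonnegative, and it is positive on $I$. The primitive of $\varphi^N\kappa$ is supported in $I$ and is $O(1/N)$. Hence there is a constant $C_0$ such that
$$\Big|\int_{-\infty}^t\varphi^N\kappa\Big|\le \frac{C_0}{N}\,\Xi(t)\qquad\text{for all }t,N. \tag{1}$$

**Definition 2 (Cascade).** For small $a>0$ set
$$a_1=a,\qquad N_{k+1}=\lceil a_k^{-1/s}\rceil,\qquad a_{k+1}=C_0a_k/N_{k+1}.$$
Write $\xi_k(x)=\operatorname{sgn}(x_k)$, $\varphi_k(x)=\varphi^{N_k}(x_k)$ and $f(x)=\prod_j\kappa(x_j)$. For $i\in\{0,1\}$ let
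$$g_i=f\cdot\Big[1+a_1\xi_1\varphi_2+\sum_{k=2}^{d-1}a_k\xi_k(1+\varphi_{k+1})+i\,a_d\xi_d\Big].$$
Let $\mu$ have density $f$, and let $\nu_i$ be the law of $Z+5e_1$, where $Z$ has density $g_i$.

Since $a_{k+1}\asymp a_k^{1+1/s}$, we have $a_2=o(a)$ and $a_d\asymp a^\theta$. The bracket lies in $[1/2,3/2]$ and has $\mu$-mean one. The $C^s$ norms of $g_0$ and $g_1$ are bounded independently of $a$, because $a_kN_{k+1}^s\le2^s$.

**Proposition 3 (Amplification).** *For small $a$, both $(\mu,\nu_0)$ and $(\mu,\nu_1)$ are ordered, and*
$$H(\mu,\nu_1)\le5^p+Ca_2,\qquad H(\mu,\nu_0)\ge5^p+a/C .$$

The two target densities differ by $O(a^\theta)$ uniformly, while the hard values differ by order $a$. The two bounds come from two ways of grouping the same terms.

*Proof.* Say that a function *rises in direction $k$* if, on every line parallel to $e_k$, its primitive is nonpositive and vanishes at $+\infty$. Such a function has nonnegative integral against every bounded function that is increasing in $x_k$.

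For $g_1$, regroup the terms as
$$g_1-f=\sum_{k=2}^d f\cdot\big(a_k\xi_k+a_{k-1}\xi_{k-1}\varphi_k\big).$$
By (1) and the choice of $a_k$, the $k$th summand rises in direction $k$. Apply (F1) to the closed order "$x\preceq z$ and $x_1=z_1$". This gives $X\sim f$ and $Z\sim g_1$ with $X\preceq Z$ and $X_1=Z_1$. Therefore
$$H(\mu,\nu_1)\le\mathbb E(5+|Z-X|)^p\le5^p+C\sum_{j\ge2}\mathbb E(Z_j-X_j)\le5^p+Ca_2 .$$
The last step uses that the term $a_1\xi_1\varphi_2$ does not change any coordinate mean.

For $g_0$ and $k\ge2$, the density of $(Z_k,\dots,Z_d)$ relative to $\kappa^{\otimes(d-k+1)}$ is
$$1+\sum_{j=k}^{d-1}a_j\xi_j(1+\varphi_{j+1}). \tag{2}$$
Take $k=2$. After multiplication by the product density, the $j$th summand rises in direction $j$. So the last $d-1$ coordinates can be coupled in order. After the translation by $5e_1$, the first coordinates are ordered under any coupling. Thus $(\mu,\nu_0)$ is ordered.

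Now let $(X,Z+5e_1)$ be any ordered coupling of $(\mu,\nu_0)$. Put
$$E_k=\{x:\varphi_j(x)=-1\text{ for all }j>k\}.$$
We claim that the events $\{X\in E_k\}$ and $\{Z\in E_k\}$ agree almost surely for $k=d,\dots,1$. This is trivial for $k=d$. Suppose it holds for some $k\ge2$. The density (2) equals one on $E_k$, so $X_k$ and $Z_k$ have the same law on the common event. Since $X_k\le Z_k$, they are equal there. This proves the claim for $k-1$.

On $E_1$ we have $g_0=f\cdot(1-a\xi_1)$. Hence
$$\mathbb E\big[1_{E_1}(X)(\operatorname{sgn}X_1-\operatorname{sgn}Z_1)\big]=a\,\mu(E_1)\ge a/C .$$
When the signs differ, $|Z_1-X_1|\ge2$. So $\mathbb E(Z_1-X_1)^2\ge a/C$, while $\mathbb E(Z_1-X_1)=0$. The cost is at least $(5+Z_1-X_1)^p$, and $(5+t)^p\ge5^p+p5^{p-1}t+t^2/C$ on $[-4,4]$. Taking expectations gives the lower bound. ∎

**Theorem 4 (Slow soft-to-hard convergence).** *There is $M_0(d,s)$ such that, for $M\ge M_0$,*
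$$\mathrm{Gap}(\lambda)\ge C^{-1}\lambda^{-\gamma}\qquad(\lambda\ge1).$$

The proof attaches to the cascade a route along which mass of order $a^\theta$ can flow from top to bottom. A thin barrier blocks this route in the hard problem, and the soft problem pays a penalty only to cross the barrier.

*Proof.* The cascade lives in $D=[-2,7]^d$. Put $m=a_d/2$ and $h=m^{1/(1+s)}$. Then $\nu_1=\nu_0+m(\rho_+-\rho_-)$ for probability measures $\rho_\pm$ on $D$, and $m\rho_+\le\nu_1$.

Fix smooth probability measures $\rho_{\rm bot}$ on $[-12,-11]^d$ and $\rho_{\rm top}$ on $[11,12]^d$. The box $D'=[-6,-4]\times[8,9]^{d-1}$ lies between these two cubes in the order, and none of its points is comparable with a point of $D$.

Write $t=x_1+5$. We use three smooth product probability measures on $D'$, all with the same fixed factor in $(x_2,\dots,x_d)$. The measure $\vartheta$ is fixed, and its $t$-density equals one near $t=0$. The measures $\vartheta_\pm$ have $t$-densities $h^{-1}\kappa_0(\pm t/h)$, where $\kappa_0$ is a fixed smooth density supported in $(0,1)$. Define
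$$\tilde\mu=\mu+\vartheta+m\vartheta_++m\rho_{\rm bot},\qquad \tilde\nu=\nu_0+\vartheta+m\vartheta_-+m\rho_{\rm top}.$$
Both have mass $2+2m$. Their $C^s$ norms are bounded because $mh^{-1-s}=1$. They are ordered: couple $\mu$ with $\nu_0$, $\vartheta$ with itself, $\rho_{\rm bot}$ with $\vartheta_-$, and $\vartheta_+$ with $\rho_{\rm top}$.

In any ordered coupling, mass in $D'\cap\{t>0\}$ stays in that set or goes to the top cube. This set has a surplus of $m$, which fills the top cube. The measure $\mu$ can go only to $D$ or to the top cube, so it is coupled with $\nu_0$. Hence
$$H(\tilde\mu,\tilde\nu)\ge H(\mu,\nu_0)\ge5^p+a/C .$$

For the soft problem, start with an optimal ordered coupling of $(\mu,\nu_1)$. Redirect the part arriving at $m\rho_+$ to $m\rho_{\rm top}$, and send $m\rho_{\rm bot}$ to $m\rho_-$. These moves are ordered, and the total cost is at most $5^p+Ca_2$.

It remains to couple $\vartheta+m\vartheta_+$ with $\vartheta+m\vartheta_-$. Use the monotone rearrangement in $t$. The two distribution functions agree outside $[-h,h]$ and differ by at most $m$, and both densities are at least one on $[-h,h]$. So mass at most $3h$ moves, and it moves by at most $m$. The soft cost of this step is at most $3(1+\lambda)hm^p=3(1+\lambda)m^q$.

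Altogether,
$$H(\tilde\mu,\tilde\nu)-S_\lambda(\tilde\mu,\tilde\nu)\ge a/C-Ca_2-C\lambda a^{q\theta}.$$
Take $a=a_0\lambda^{-\gamma}$ with $a_0$ a small constant, normalize the masses, and rescale to $\Omega$. ∎

**Corollary 5 (A single slow pair).** *For $M$ large enough, there is one pair in $\mathcal H$ such that*
$$H-S_\lambda\ge C^{-1}\lambda^{-\gamma}(\log\lambda)^{-2(d+s+p)}\qquad\text{for all }\lambda\ge2 .$$

The exponent therefore cannot be improved by letting the constant depend on the pair.

*Proof.* Choose pairwise incomparable cubes in $\Omega$ with sides $r_k\asymp k^{-2}$, along the antidiagonal of the first two coordinates. In the $k$th cube place a rescaled copy of the pair built for $\lambda=2^k$, with weight proportional to $r_k^{d+s}$. The sums have bounded $C^s$ norm. The hard value is additive over the cubes, and the soft value is subadditive. For $2^{k-1}\le\lambda\le2^k$, the $k$th cube alone contributes at least $C^{-1}r_k^{d+s+p}2^{-k\gamma}$ to the gap. ∎

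## 4. Uniform Rates

Throughout this section, $s\le1$ and $(\mu,\nu)\in\mathcal H$ has densities $f,g$. We pass through an intermediate problem that charges a flat price for any violation:
$$T_R=\min_{\pi\in\Pi(\mu,\nu)}\int\big(c+R\,1_{\{x\not\preceq y\}}\big)\,d\pi .$$
Since $S_{R/d^{p/2}}\le T_R\le H$, fact (F3) gives $T_R\uparrow H$. Call $(\phi,\psi)$ *feasible* if $\psi(y)-\phi(x)\le c(x,y)$ whenever $x\preceq y$.

**Lemma 6 (Regular potentials).** *For $R\ge1$ and $0<h\le1$ there is a smooth feasible pair on $\mathbb R^d$ with the following properties.*

*(a) $|\phi|,|\psi|\le CR$ and $\langle\phi,\psi\rangle\ge T_R-CRh^{1+s}$.*

*(b) There is a $C$-Lipschitz function $\alpha$ with $0\le\alpha\le C$ such that $\alpha-\phi$ is increasing.*

*(c) The function $\Gamma(y)=\sup_{|z|\le h}(|\nabla\phi|+|\nabla\psi|)(y+z)$ satisfies $\Gamma\le CR/h$ and $\int_\Omega\Gamma\le CR$.*

*Proof.* Let $c_R=c+R1_{\{x\not\preceq y\}}$. By (F2), take potentials for $c_R$ on $\Omega$ with value at least $T_R-h^{1+s}$. Replace $\psi$ by $\inf_x(\phi(x)+c_R(x,\cdot))$, and then $\phi$ by $\sup_y(\psi(y)-c_R(\cdot,y))$. This does not lower the value. After adding a common constant, both functions are bounded by $CR$.

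Let $\alpha(x)=C\sum_ix_i$, where $C$ is a Lipschitz constant of $c$ on $\Omega^2$. The indicator $1_{\{x\not\preceq y\}}$ increases in $x$ and decreases in $y$. So $\alpha-\phi$ and $\alpha-\psi$ are increasing, and in particular Lebesgue measurable. Extend the three functions to $\mathbb R^d$ by composing with the projection onto $\Omega$. This projection is increasing and $1$-Lipschitz, so the extended pair is feasible.

An increasing function $v$ with $|v|\le CR$ oscillates on the ball $B(y,2h)$ by at most $v(y+2h\mathbf 1)-v(y-2h\mathbf 1)$. The integral of this difference over $[-1,2]^d$ is at most $CRh$. The same integral bound thus holds for the oscillations of $\phi$ and $\psi$.

Convolve $\alpha,\phi,\psi$ with an even mollifier of radius $h$. Feasibility and (b) persist, and the oscillation bounds give (c). For $|z|\le h$,
$$\Big|\int\big(\psi(\cdot+z)+\psi(\cdot-z)-2\psi\big)g\Big|=\Big|\int\big(\psi(\cdot+z)-\psi\big)\big(g(\cdot+z)-g\big)\Big|\le CRh^{1+s}.$$
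The same estimate holds for $\phi$ and $f$, which gives (a). ∎

**Lemma 7 (Comparison of penalties).** *For $R,\lambda\ge1$,*
$$T_R\le S_\lambda+CR\,(R/\lambda)^{1/(q-1)} .$$

*Proof.* Choose $C_1$ so that the potentials of Lemma 6 oscillate by at most $C_1R$. Define $h$ by $\lambda h^{p+s(p-1)}=C_1R$, so that $h^{1+s}=(C_1R/\lambda)^{1/(q-1)}$. If $h>1$, the claim follows from $T_R\le C$.

Otherwise take the potentials of Lemma 6. Given $x,y$, put $z=(x-y)_+$. Then $x\preceq y+z$ and $c(x,y+z)\le c(x,y)$, so
$$\psi(y)-\phi(x)-c(x,y)-\lambda\eta(x,y)^p\le\psi(y)-\psi(y+z)-\lambda|z|^p .$$
If $|z|\ge h$, the right side is nonpositive because $\lambda h^p\ge C_1R$. If $|z|<h$, it is at most $\Gamma(y)|z|-\lambda|z|^p\le\Gamma(y)(\Gamma(y)/\lambda)^{1/(p-1)}$. Integrating against a soft minimizer and using $g\le M$ gives
$$\langle\phi,\psi\rangle-S_\lambda\le CR\big(R/(h\lambda)\big)^{1/(p-1)}\le CRh^{1+s}.$$
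Now apply Lemma 6(a). ∎

**Theorem 8 (The exact rate in the plane).** *If $d=2$ and $s\le1$, then $\mathrm{Gap}(\lambda)\le C\lambda^{-\gamma}$ for $\lambda\ge1$. In this case $\gamma=s/(ps+p+1-s)$.*

Together with Theorem 4, this determines the planar rate up to constants. The key fact is that ordered transport on an $N\times N$ grid has optimal potentials of size $O(N)$.

*Proof.* Divide $\Omega$ into squares of side $h=1/N$, and let $\bar\mu,\bar\nu$ put the mass of each square at its center. Rounding is increasing, so this pair is ordered. Take an optimal feasible pair $(\bar\phi,\bar\psi)$ for this finite linear program. Call an ordered pair of centers *tight* if $\bar\psi(y)-\bar\phi(x)=c(x,y)$. Let $J$ be the union of the intervals $[\bar\phi(x),\bar\psi(y)]$ over all tight pairs.

We bound $|J|$ by a Vitali selection. Go through the tight pairs in decreasing order of $r=|y-x|$, and select a pair if its rectangle $[x,y]$ is disjoint from those already selected. A selected rectangle contains at least $Nr$ centers, so the selected lengths sum to at most $N$.

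The rectangle of any tight pair $(x',y')$ meets that of a selected pair $(x,y)$ with $r\ge|y'-x'|$. Then $x\preceq y'$ and $x'\preceq y$, and both distances are at most $2r$. Feasibility gives
$$\bar\psi(y')\le\bar\phi(x)+Cr,\qquad \bar\phi(x')\ge\bar\psi(y)-Cr\ge\bar\phi(x)-Cr .$$
Hence $|J|\le C_2N$ for a constant $C_2$.

Compose both potentials with $t\mapsto|J\cap(-\infty,t]|$. This map is increasing and $1$-Lipschitz, so feasibility is preserved. Tight pairs stay tight, so the new pair is optimal, and it takes values in $[0,C_2N]$. Extending it to be constant on each square and using weak duality gives
$$H(\bar\mu,\bar\nu)\le T_{C_2N}+Ch .$$

In the other direction, take the potentials of Lemma 6 for $2R$ and $h$. Let $P$ denote averaging over the squares. By translation invariance, $(P\phi,P\psi)$ is feasible on the centers. Poincaré's inequality and Lemma 6(c) give
$$\Big|\int(\psi-P\psi)g\Big|=\Big|\int(\psi-P\psi)(g-Pg)\Big|\le CRh^{1+s},$$
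and likewise for $\phi$. Therefore $T_{2R}\le H(\bar\mu,\bar\nu)+CRh^{1+s}$.

With $N=\lfloor R/C_2\rfloor$ we obtain $T_{2R}\le T_R+CR^{-s}$ for large $R$. Summing over dyadic multiples of $R$ gives $H-T_R\le CR^{-s}$. Finally apply Lemma 7 with $R=\lambda^{\gamma/s}$. Both error terms are then of order $\lambda^{-\gamma}$. ∎

**Theorem 9 (A polynomial rate in every dimension).** *If $s\le1$, then $\mathrm{Gap}(\lambda)\le C\lambda^{-\gamma_*}$ for $\lambda\ge1$.*

No strict feasibility, lower bound on the densities, or dual attainment is assumed. The single grid of the planar proof is replaced by scales that depend on the position and the direction.

*Proof.* Appendix A shows that, for some $A<(27/s)^d$ and all large $R$,
$$T_{2R}\le T_R+C(\log R)^CR^{-1/A}. \tag{3}$$
Dyadic summation gives $H-T_R\le CR^{-(s/27)^d}$. Take $R=\lambda^{1/(2p+1)}$. Since $q-1<p$, the error in Lemma 7 is at most $CR(R/\lambda)^{1/p}=C/R$. ∎

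## 5. Consequences for Order-Constrained Learning

In this section $M$ is large. The lower bounds hold for all $s>0$, and the upper bounds for $s\le1$.

**Violation of soft minimizers.** The function $\lambda\mapsto S_\lambda$ is concave. The violation $\mathrm{Viol}(\lambda)=\int\eta^p\,d\pi_\lambda$ of any minimizer is a supergradient of it. Hence
$$\mathrm{Viol}(\lambda)\le\frac2\lambda\,(H-S_{\lambda/2}),\qquad H-S_\lambda=\int_\lambda^\infty\mathrm{Viol}(t)\,dt .$$
On $\mathcal H$, the $O(1/\lambda)$ bound of Luo and Yang thus improves to $O(\lambda^{-1-\gamma_*})$, and to $O(\lambda^{-1-\gamma})$ in the plane. By Corollary 5, no exponent above $1+\gamma$ is possible, even with a constant that depends on the pair.

**Stability of the hard value.** For two pairs in $\mathcal H$, let $w=W_1(\mu,\mu')+W_1(\nu,\nu')$ and suppose $0<w\le1$. The soft cost is $C\lambda$-Lipschitz, so the soft values differ by at most $C\lambda w$. Taking $\lambda=w^{-1/2}$ in Theorem 9 gives
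$$|H(\mu,\nu)-H(\mu',\nu')|\le Cw^{\gamma_*/2}.$$
Proposition 3 excludes every exponent above $1/\theta$, even if $w$ is replaced by the uniform distance between the densities.

**Sample complexity.** Given $n$ independent samples from each marginal,
$$C^{-1}n^{-1/(2\theta)}\le\inf_{\widehat H}\sup_{\mathcal H}\mathbb E|\widehat H-H|\le Cn^{-\gamma_*/(4d)} .$$
For the lower bound, note that $\mathrm{KL}(\nu_1\|\nu_0)\le\chi^2(\nu_1\|\nu_0)\le2a_d^2$. If $a$ is a small multiple of $n^{-1/(2\theta)}$, the divergence between the two samples is at most one. Every test between them then errs with probability bounded below (Tsybakov, 2009, Theorem 2.2), and Proposition 3 applies.

For the upper bound, use the empirical soft value with $\lambda=n^{1/(4d)}$. Combine Theorem 9 with the Lipschitz bound above and the crude estimate $\mathbb EW_1(\hat\mu_n,\mu)\le Cn^{-1/(2d)}$ (Fournier and Guillin, 2015).

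For Lipschitz densities the lower bound is $n^{-2^{-d}}$. It applies to all estimators, so another choice of penalty cannot remove the exponential loss from the statistical problem.

## 6. Conclusion

On Hölder classes with $s\le1$, soft ordered transport converges to hard ordered transport at a uniform polynomial rate, and the best exponent is $2^{-\Theta(d)}$. A cascade of oscillations, one for each added coordinate, causes this loss. In the plane the construction is exactly extremal.

We expect $\gamma$ to be the true exponent for $d\ge3$ and $s\le1$ as well, but we have not proved this. Upper bounds that benefit from smoothness $s>1$, the case $p=1$, and curved cones such as the Lorentz cone are also left open here.

## Appendix A. Proof Details for the Rate in Every Dimension

We prove (3). The potentials are bounded functions minus an increasing function $u$ of size $R$. Where $u$ is steep in some direction, plans barely move in that direction, and the direction can be removed. Where $u$ is not steep, it can be replaced by a function of much smaller range.

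### A.1 Scales, plans and cutoffs

Let $B$ be the least integer with $3^{B-1}\ge3/s$. Then $B\ge2$ and $A:=3^{Bd}<(27/s)^d$. For large $R$ put
$$\delta=R^{-1/A},\qquad \varepsilon_n=\delta^{3^n},\qquad \ell_n=\varepsilon_n^{1/s}\qquad(0\le n\le Bd).$$
In particular $\varepsilon_{Bd}=1/R$. We write $X\lesssim Y$ for $X\le C(\log R)^CY$. Each lemma below is applied a bounded number of times, so all constants stay independent of $R$ and of the pair.

Take $\phi,\psi,\alpha$ from Lemma 6 for $2R$ and $h=1/R$. Put $u=\alpha-\phi$ and $\beta=(\psi+u)_+$. Then $u$ is increasing, bounded by $CR$, and $CR^2$-Lipschitz.

For a function $v$ write $\Delta v=v(y)-v(x)$. **Inequalities involving $\Delta$ always refer to pairs $x\preceq y$.** Feasibility gives
$$0\le\beta\le\alpha\le C,\qquad \beta(y)-\alpha(x)\le c(x,y)+\Delta u. \tag{4}$$

A *plan* is a measure $\sigma$ of mass at most one on the ordered pairs of $\Omega$. Its defect $\operatorname{def}\sigma$ is the sum of the total variation norms of the differences between its marginals and $\mu,\nu$. Write $\sigma[v]=\int\Delta v\,d\sigma$.

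**Lemma 10 (Clipped translates).** *Let $v$ be bounded, continuous and increasing, let $z\succeq0$, and let $L>0$. The increasing functions $v^+=\min(v(\cdot+z),v+L)$ and $v^-=\max(v(\cdot-z),v-L)$ satisfy*
$$\sigma[v^+]+\sigma[v^-]\le2\sigma[v]+CL(|z|^s+\operatorname{def}\sigma).$$

Both terms on the left are nonnegative, and the bound does not involve the range of $v$.

*Proof.* Put $D=v^+-v$. Then $0\le D\le L$ and $v^++v^--2v=D-D(\cdot-z)$. Up to an error $L\operatorname{def}\sigma$, the quantity $\sigma[D-D(\cdot-z)]$ equals
$$\int D\,\big[(g-f)-(g-f)(\cdot+z)\big]\le CL|z|^s .\qquad∎$$

Set $U_{Bd+1}=u$. For $n=Bd,\dots,1$ and $1\le j\le d$ define
$$W_{n,j}=\min\big(U_{n+1}(\cdot+\ell_ne_j),\,U_{n+1}+2/\varepsilon_n\big),\qquad U_n=U_{n+1}+\sum_jW_{n,j},$$
$$\zeta_{n,j}=\min\big(1,\ \varepsilon_n(W_{n,j}-U_{n+1})\big).$$
The cutoff $\zeta_{n,j}\in[0,1]$ detects steepness in direction $j$ at scale $\ell_n$. The function $U=U_1$ is bounded, increasing and $CR^2$-Lipschitz. Since all its summands are increasing,
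$$|\Delta\zeta_{n,j}|\le\varepsilon_n\Delta U,\qquad \zeta_{n,j}(x)\le\varepsilon_n\big(U(x+\ell_ne_j)-U(x)\big). \tag{5}$$

Let $\pi$ be an ordered coupling of $(\mu,\nu)$. Let $\sigma_0$ be the restriction to ordered pairs of a minimizer for $T_R$. Then $\int c\,d\sigma_0\le T_R$ and $\operatorname{def}\sigma_0\le2T_R/R\le C\varepsilon_{Bd}$. By the definitions of $u$ and $\beta$,
$$\langle\phi,\psi\rangle+\pi[u]\le\langle\alpha,\beta\rangle. \tag{6}$$
Since $\langle\phi,\psi\rangle\ge-C$, we get $\pi[u]\le C$. Also $\sigma_0[u]\le\pi[u]+CR\operatorname{def}\sigma_0\le C$. Repeated use of Lemma 10 now gives
$$\pi[U]+\sigma_0[U]\le C. \tag{7}$$

### A.2 Removing a steep direction

Let $F\subseteq\{1,\dots,d\}$, and let $\omega:\mathbb R^d\to[0,1]$ be continuous. Call $(\sigma,\omega)$ *$(n,F)$-admissible* if
$$\operatorname{def}\sigma\lesssim\varepsilon_n,\qquad\sigma[U]\lesssim1,\qquad|\Delta\omega|\lesssim\varepsilon_n\Delta U,\qquad\int\omega(x)1_{\{x_{F^c}\ne y_{F^c}\}}\,d\sigma\lesssim\varepsilon_n .$$
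The last condition says that the weighted plan moves essentially only the coordinates in $F$. The four conditions imply, for bounded measurable $v,v'$,
$$\Big|\langle\omega v',\omega v\rangle-\int_{\{x_{F^c}=y_{F^c}\}}\omega(x)\big(v(y)-v'(x)\big)\,d\sigma\Big|\lesssim\varepsilon_n\big(\|v\|_\infty+\|v'\|_\infty\big). \tag{8}$$

**Lemma 11 (Flattening).** *Let $(\sigma,\omega)$ be $(n,F)$-admissible with $n\ge1$, and suppose $\omega\le\zeta_{n',j}$ for some $n'\ge n$. Then there is a plan $\sigma'$ such that $(\sigma',\omega)$ is $(n-1,F\setminus\{j\})$-admissible and*
$$\int\omega(x)c\,d\sigma'-\int\omega(x)c\,d\sigma\lesssim\delta .$$

*Proof.* Write $\varepsilon=\varepsilon_{n-1}$, $\ell=\ell_n$ and $\Lambda=\varepsilon^{-2}$. Then $\varepsilon_n=\ell^s=\varepsilon^3$. For $r\in\mathbb R$, let $V_r$ be the median of $U-2\Lambda$, $U(\cdot+re_j)$ and $U+2\Lambda$. Lemma 10 gives
$$\sigma[V_r]\lesssim1\qquad(|r|\le2\ell). \tag{9}$$

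*Step 1: a local scale that is nearly constant along the plan.* Let $D_r(x)=U(x+re_j)-U(x-re_j)$. For $t\in[\Lambda/2,\Lambda]$ put
$$\rho_t(x)=\max\{r\in[0,\ell]:D_r(x)\le t\}.$$
Because $U$ is increasing, $\rho_t$ is $1$-Lipschitz on lines parallel to $e_j$. Because $U$ is $CR^2$-Lipschitz, $\rho_t\ge r_0:=\min(\ell,R^{-3})$.

For $r\le\ell$, the condition $r\le\rho_t(x)$ is equivalent to $D_r(x)\le t$. Also $\min(D_r,\Lambda)=\min(V_r-V_{-r},\Lambda)$. Fubini's theorem therefore gives
$$\int_{\Lambda/2}^\Lambda|\Delta\log\rho_t|\,dt\le\int_{r_0}^\ell|\Delta\min(D_r,\Lambda)|\frac{dr}r\le\int_{r_0}^\ell(\Delta V_r+\Delta V_{-r})\frac{dr}r .$$
By (9), we can fix $t$ so that $\rho=\rho_t$ satisfies
$$\int|\Delta\log\rho|\,d\sigma\lesssim\varepsilon^2. \tag{10}$$

*Step 2: steep points barely move in direction $j$.* Call $x$ *steep* if $\rho(x)<\ell$. At such a point, $V_{\rho(x)}(x)-V_{-\rho(x)}(x)=t\ge\Lambda/2$. For $y\succeq x$ put $a=\min(y_j-x_j,\rho(x))$. Monotonicity of the median gives $V_r(y)\ge V_{r+a}(x)$. Since $V_r(x)$ increases in $r$,
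$$\int_{-2\rho(x)}^{\rho(x)}\Delta V_r\,dr\ge\int_{-2\rho(x)}^{\rho(x)}\big(V_{r+a}(x)-V_r(x)\big)\,dr\ge\frac{a\Lambda}2 .$$
On this range $\max(|r|,r_0)\le2\rho(x)$. Hence
$$\int_{\{x\text{ steep}\}}\min\Big(1,\frac{y_j-x_j}{\rho(x)}\Big)d\sigma\le\frac4\Lambda\int_{-2\ell}^{2\ell}\frac{\sigma[V_r]}{\max(|r|,r_0)}\,dr\lesssim\varepsilon^2. \tag{11}$$

*Step 3: the new plan.* Discard the pairs with $\rho(y)<\rho(x)/2$. By (10), their mass is $\lesssim\varepsilon^2$. For each remaining pair, draw $r$ uniformly from $[0,\varepsilon\rho(x)]$ and set $x'=x+re_j$ and $y'=y+re_j$. If $x$ is steep, lower the $j$th coordinate of $y'$ to $x'_j$. Let $\sigma'$ be the resulting measure on $(x',y')$, restricted to $\Omega^2$. Always $0\preceq y'-x'\preceq y-x$.

To bound the defect, let $K(x,\cdot)$ be the uniform law on the segment from $x$ to $x+\varepsilon\rho(x)e_j$. For $b\in[0,1]$, the map $x\mapsto x+b\varepsilon\rho(x)e_j$ is bi-Lipschitz on each line parallel to $e_j$. Its derivative there lies in $[1-\varepsilon,1+\varepsilon]$, and it moves points by at most $\ell$. Thus
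$$\|\mu K-\mu\|+\|\nu K-\nu\|\le C(\varepsilon+\ell^s).$$
Given $(x,y)$, the law of $x'$ is $K(x,\cdot)$. The law of $y'$ differs from $K(y,\cdot)$ in total variation by at most
$$C|\Delta\log\rho|+\frac C\varepsilon\min\Big(1,\frac{y_j-x_j}{\rho(x)}\Big)1_{\{x\text{ steep}\}} .$$
By (10) and (11), the defect before restriction is $\lesssim\varepsilon$. The restriction to $\Omega^2$ removes at most that much mass, so $\operatorname{def}\sigma'\lesssim\varepsilon$.

Next, $r\le\min(\rho(x),\rho(y))$, so $U(x')=V_r(x)$ and $U(y')\le V_r(y)$. The density of $r$ is at most $1/\max(r,\varepsilon r_0)$. Hence (9) gives $\sigma'[U]\lesssim1$.

Finally, $U(x')-U(x)\le\Lambda$, so $|\omega(x')-\omega(x)|\lesssim\varepsilon^3\Lambda=\varepsilon$. If $x$ is steep, then $x'_j=y'_j$. If it is not, then (5) gives $\omega(x)\le\zeta_{n',j}(x)\le\varepsilon^3\Lambda=\varepsilon$. The other coordinates are unchanged, and $c(x',y')\le c(x,y)$. This proves the last admissibility condition and the cost bound. ∎

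### A.3 Replacing the increasing part by a function of small range

**Lemma 12 (Correctors).** *For every $F\subseteq\{1,\dots,d\}$, with $k=|F|$, there is a continuous function $b_F$ on $\mathbb R^d$ with the following properties.*

*(i) $0\le b_F\le\delta/\varepsilon_{Bk}$.*

*(ii) $\Delta b_F\le\Delta u+C\delta\,\Delta U$.*

*(iii) For every $(Bk,F)$-admissible $(\sigma,\omega)$,*
$$\big\langle\omega(\alpha-b_F),\,\omega(\beta-b_F)\big\rangle-\int\omega(x)c\,d\sigma\lesssim\delta .$$

*Proof.* We use induction on $k$. Take $b_\varnothing=0$, for which (iii) follows from (8) and $\beta\le\alpha$. For $k\ge1$ set
$$n_i=Bi+k-i\quad(0\le i<k),\qquad L=1/\varepsilon_{n_{k-1}} .$$
Then $1\le n_0<\dots<n_{k-1}=B(k-1)+1\le Bk$.

*Step 1: a partition of unity.* List the proper subsets $G\subsetneq F$ in order of nonincreasing size. Put
$$\zeta_G=\prod_{j\in F\setminus G}\zeta_{n_{|G|},j},\qquad\omega_G=\zeta_G\prod_{G'\text{ before }G}(1-\zeta_{G'}),\qquad\tau=\prod_G(1-\zeta_G)=1-\sum_G\omega_G .$$
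The weight $\omega_G$ involves only cutoffs of index at least $n_{|G|}$. So (5) gives $|\Delta\omega_G|\le C\varepsilon_{n_{|G|}}\Delta U$ and $|\Delta\tau|\le C\delta\Delta U$.

Let $\tilde b=\sum_G\omega_Gb_G$ and $v=u-\tilde b$. We have
$$\Delta\tilde b=\sum_G\omega_G(x)\Delta b_G+\sum_Gb_G(y)\Delta\omega_G .$$
Properties (i) and (ii) for the sets $G$ therefore give
$$0\le\tilde b\le L,\qquad\Delta v\ge\tau(x)\Delta u-C\delta\Delta U. \tag{12}$$

*Step 2: where $\tau>0$, the function $u$ varies little on a box.* Let $x\in\Omega$ with $\tau(x)>0$, so that $\zeta_G(x)<1$ for every $G$. Apply this successively to $G=\varnothing,\{j_0\},\{j_0,j_1\},\dots$. This produces an enumeration $j_0,\dots,j_{k-1}$ of $F$ with $\zeta_{n_i,j_i}(x)<1$ for all $i$.

Put $x^0=x$ and $x^{i+1}=x^i+\ell_{n_i}e_{j_i}$. We show by induction on $i$ that
$$U_{n_i+1}(x^{i+1})<U_{n_i+1}(x)+2/\varepsilon_{n_i}. \tag{13}$$
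Write $W=W_{n_i,j_i}$. Since $\zeta_{n_i,j_i}(x)<1$, we have $W(x)<U_{n_i+1}(x)+1/\varepsilon_{n_i}$. We also have $W(x^i)-W(x)\le1/\varepsilon_{n_i}$. For $i=0$ this is trivial. For $i\ge1$ it follows from (13) for $i-1$, because $U_{n_{i-1}+1}-W$ is increasing and $2/\varepsilon_{n_{i-1}}\le1/\varepsilon_{n_i}$.

So $W(x^i)<U_{n_i+1}(x)+2/\varepsilon_{n_i}$. The minimum defining $W(x^i)$ must then be its first entry, which is $U_{n_i+1}(x^{i+1})$. This proves (13). In particular, $u(x^k)<u(x)+2L$.

For each enumeration of $F$, take the lattice in $\mathbb R^F$ with mesh $\ell_{n_i}$ in coordinate $j_i$. Let $\mathcal Z$ be the union of these lattices, intersected with $[0,2]^F$. Since the $n_i$ are distinct,
$$|\mathcal Z|\le C\prod_i\ell_{n_i}^{-1}\le CL^{3/(2s)} .$$
For $z\in\mathcal Z$ write $u_z(x)=u(z,x_{F^c})$. The box $[x,x^k]$ contains a point $(z,x_{F^c})$ with $z\in\mathcal Z$. Together with $0\le\tilde b\le L$, this shows that
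$$x\in\Omega,\ \tau(x)>0\quad\Longrightarrow\quad u_z(x)-3L\le v(x)\le u_z(x)\ \text{ for some }z\in\mathcal Z. \tag{14}$$

*Step 3: compressing the range.* Define
$$Q(x,t)=\sum_{z\in\mathcal Z}\min\big((t-u_z(x)+3L)_+,\,4L\big),\qquad\chi(x,t)=\inf_{r\ge0}\big(Q(x,t-r)+r\big).$$
This is the classical formula for the output of a unit-rate queue with cumulative input $Q$. The function $\chi$ is continuous and takes values in $[0,4L|\mathcal Z|]$. It depends on $x$ only through $x_{F^c}$, decreases in $x$, and increases in $t$. Moreover,
$$\chi(x,t)-t=\inf_{t'\le t}\big(Q(x,t')-t'\big).$$
It follows that $\chi$ is $1$-Lipschitz in $t$. It also has slope exactly one on each interval $[u_z(x)-3L,\,u_z(x)+L]$, since $Q$ has slope at least one there.

Set $w(x)=\chi(x,v(x))$ and $b_F=\tilde b+w$.

For (i), we have $0\le b_F\le CL^{5/(2s)}$. Since $\delta\ge L^{-1/3}$,
$$\delta/\varepsilon_{Bk}=\delta L^{3^{B-1}}\ge L^{3/s-1/3}\ge L^{8/(3s)},$$
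which exceeds $CL^{5/(2s)}$ for large $R$.

For (ii), write $u-b_F=v-\chi(\cdot,v)$. The function $t-\chi(x,t)$ increases in both arguments and is $1$-Lipschitz in $t$. By (12),
$$\Delta(u-b_F)\ge\min(0,\Delta v)\ge-C\delta\Delta U .$$

*Step 4: proof of (iii).* Take $x\preceq y$ in $\Omega$ with $x_{F^c}=y_{F^c}$, so that $\chi(x,\cdot)=\chi(y,\cdot)$. By (12), (14) and the slope property,
$$\Delta w\ge\tau(x)\min(L,\Delta u)-C\delta\Delta U .$$
By (4), $\beta(y)-\alpha(x)\le c(x,y)+\min(L,\Delta u)$ for large $R$. Hence
$$(\tau\beta-w)(y)-(\tau\alpha-w)(x)\le\tau(x)c(x,y)+C\delta\Delta U .$$
Both functions on the left are bounded by $C\delta/\varepsilon_{Bk}$. So (8) and $\sigma[U]\lesssim1$ give
$$\big\langle\omega(\tau\alpha-w),\,\omega(\tau\beta-w)\big\rangle-\int(\omega\tau)(x)\,c\,d\sigma\lesssim\delta. \tag{15}$$

For $G\subsetneq F$, the pair $(\sigma,\omega\omega_G)$ is $(n_{|G|},F)$-admissible, and $\omega\omega_G\le\zeta_{n_{|G|},j}$ for every $j\in F\setminus G$. Apply Lemma 11 once for each such $j$. The result is $(B|G|,G)$-admissible, so the induction hypothesis gives
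$$\big\langle\omega\omega_G(\alpha-b_G),\,\omega\omega_G(\beta-b_G)\big\rangle-\int(\omega\omega_G)(x)\,c\,d\sigma\lesssim\delta. \tag{16}$$
Adding (15) and the inequalities (16) over all $G$ gives (iii). ∎

### A.4 Proof of (3)

Let $F=\{1,\dots,d\}$ and $b=b_F$. By (7), the pair $(\sigma_0,1)$ is $(Bd,F)$-admissible. Since $\langle b,b\rangle=\pi[b]$ and $\int c\,d\sigma_0\le T_R$, Lemma 12(iii) gives
$$\langle\alpha,\beta\rangle-\pi[b]-T_R\lesssim\delta .$$
Lemma 12(ii) and (7) give $\pi[b]\le\pi[u]+C\delta$. With (6), this yields $\langle\phi,\psi\rangle-T_R\lesssim\delta$. Finally, $T_{2R}\le\langle\phi,\psi\rangle+CR^{-s}$ by Lemma 6(a), and $R^{-s}\le\delta=R^{-1/A}$. This proves (3). ∎
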